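# One Randomized Response Design for All Purposes: The Cost of Approximating Every Locally Private Survey

Claude

*Autonomous unpublished manuscript*

## Abstract

Data collected by randomized response (RR) serve many users, each of whom might have preferred a different survey. We ask how many respondents a single RR design needs in order to serve them all. Consider random sampling from a distribution on $k$ categories under $\epsilon$-local differential privacy, and let $\gamma=e^\epsilon$ and $\kappa=\max\{1,2\gamma/(\gamma+2)\}$. We prove that, for any $0<\delta<1$, the responses of $(1+\delta)(\kappa k+C_0)n$ persons to the minimax subset design can reproduce the transcript of any finite, fully interactive $\epsilon$-private survey of $n$ persons, within total variation distance $Cn^{-c}$. Here $C_0$ depends only on $\epsilon$, and $C$ and $c$ only on $\epsilon$ and $\delta$. For fixed $\epsilon$ and $k\to\infty$, no non-interactive design can lower the leading constant $\kappa$. This remains true for a design tailored to one particular testing problem, when $n$ is much larger than $k^2\log k$. Thus $\kappa k$ is, asymptotically, both the cost of an all-purpose design and the largest factor that interaction can save. In contrast, reproduction with no error requires at least $(2^{k-1}-1)n$ responses.

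**Key words and Phrases:** Comparison of experiments; deficiency; interactive protocol; local differential privacy; RAPPOR; subset design; U-statistic.

## 1. Introduction

Since Warner (1965), randomized response (RR) has been used to collect sensitive information without recording anyone's true value. The randomization must be chosen before the data are collected, and often before their uses are known. In this paper we determine what that early commitment costs.

Let $X$ take values in $\{1,\dots,k\}$, $k\ge2$, with unknown probability vector $\pi$. We assume throughout that the respondents' true values are independent draws from $\pi$. An RR design is a transition probability matrix $P$ with $k$ columns and no zero row, so that a response has distribution $P\pi$. The *parity* of a positive vector is the ratio of its largest entry to its smallest. A design provides $\epsilon$-local differential privacy if all its rows have parity at most $\gamma=e^\epsilon>1$. We then call it *$\gamma$-private*.

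Chai and Nayak (2018, 2019) first sought a design suited to all uses, by means of Blackwell's (1953) sufficiency. That criterion leaves a large class of admissible designs. Chai and Nayak (2019) therefore turned to linear unbiased estimation of $\pi$ under squared error loss. They proved that a subset design $P_q$, introduced by Wang et al. (2016) and Ye and Barg (2018), is minimax, and they left interactive mechanisms and other losses open. Further optimality properties of $P_q$ are due to Ye and Barg (2019), Park et al. (2023) and Pan (2026), all for estimating $\pi$ or the sample frequencies.

We return to the original aim. We compare one design with all private surveys, including interactive ones, and for all bounded losses at once.

**Definition 1.1.** *A protocol for $n$ respondents is a finite rooted tree. Each internal node names a respondent and a transition probability matrix. That respondent applies the matrix to his or her true value, and the answer selects the next node. The leaf reached is the transcript. The protocol is $\gamma$-private if changing one true value changes the probability of each transcript by a factor of at most $\gamma$.*

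This is the fully interactive model of Joseph et al. (2019). A respondent may be questioned many times, and there is no bound on the size of the tree. Let

$$\theta=\gamma-1,\qquad J=\theta^2\max\Big\{\frac1\gamma,\frac2{\gamma+2}\Big\},\qquad \kappa=\frac{\gamma J}{\theta^2}=\max\Big\{1,\frac{2\gamma}{\gamma+2}\Big\}. \tag{1.1}$$

Our main result, Theorem 3.1, says that slightly more than $(\kappa k+C_0)n$ responses from $P_q$ can imitate every $\gamma$-private protocol for $n$ respondents. For bounded $\gamma$, the constant $C_0$ is bounded and the error tends to zero as $n\to\infty$, uniformly in $k$, $\pi$ and the protocol. In particular, $k$ may be far larger than $n$. The imitation proceeds one question at a time, so the stored responses act as a panel of $n$ virtual respondents whom a user can interview later.

In Section 2 we formulate the problem and show that exact imitation is exponentially expensive. Section 3 proves the main result. In Section 4 we show that, for fixed $\gamma$ and $k\to\infty$, the constant $\kappa$ cannot be improved and RAPPOR does not attain it. We also show that interaction can save the full factor $\kappa k$ when $n$ is large. Section 5 contains concluding remarks.

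We write $\mathbf 1$ for a vector of ones, $u=\mathbf 1/k$, $e_x$ for the $x$th unit vector and $u_E$ for the uniform distribution on a set $E$. The Euclidean and operator norms are denoted by $\|\cdot\|$, positive and negative parts by $a^+$ and $a^-$, and $(N)_d=N(N-1)\cdots(N-d+1)$.

## 2. Comparison Criteria

We use the deficiency of Le Cam (1964).

**Definition 2.1.** *A simulator of a protocol $\mathcal Q$ is a randomized map, not depending on $\pi$, from $N$ responses under $P$ to transcripts of $\mathcal Q$. Its error is the supremum over $\pi$ of the total variation distance between the simulated and true transcript distributions. The deficiency $\Delta(P,N;\mathcal Q)$ is the infimum of this error over simulators.*

Take any decision problem with loss in $[0,1]$ and any rule based on $\mathcal Q$. Applying the rule to the simulated transcript changes its risk, at every $\pi$, by at most the simulator's error. Error zero is Blackwell sufficiency.

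For $k=2$, Kairouz et al. (2015) showed that $n$ responses from Warner's design simulate every private protocol for $n$ respondents exactly. For larger $k$, exactness is too much to ask. For a nonempty proper subset $E$ of the categories, let $g_E$ be the vector equal to $\gamma$ on $E$ and to $1$ elsewhere. Warner's design $W_E$ for the question "is $X\in E$?" has rows $g_E/(\gamma+1)$ and $g_{E^c}/(\gamma+1)$.

**Proposition 2.1.** *Let $P$ be $\gamma$-private. If $N$ responses from $P$ simulate $n\geq 1$ responses from $W_E$ with no error, for every $E$, then $N\ge(2^{k-1}-1)n$.*

*Proof.* Exact simulation is an identity between polynomials in $\pi$. It therefore holds at every real vector $w$ with $\mathbf 1'w=1$. Transition matrices do not increase the $\ell_1$ norm, so
$$\|W_Ew\|_1^n\le\|Pw\|_1^N .$$
For $\eta\ge0$, put $s=(1+\eta)(\gamma+1)/\theta$ and $w_\eta=\frac{1-s}2u_E+\frac{1+s}2u_{E^c}$. Then $g_E'w_\eta=-\eta(\gamma+1)/2$ and $\|W_Ew_\eta\|_1=1+\eta$.

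The vector $w_0$ is negative on $E$ and positive elsewhere. Hence every row $\ell$ of $P$ satisfies $\ell'w_0\ge0$, with equality only if $\ell$ is proportional to $g_E$. Let $m_Eg_E$ be the sum of the rows of that form. For small $\eta$ we get $\|Pw_\eta\|_1=1+\eta(\gamma+1)m_E$. Letting $\eta\downarrow0$ gives $N(\gamma+1)m_E\ge n$. Summing the first column of $P$, we obtain
$$1\ge\sum_Em_Eg_E(1)\ge(2^{k-1}-1)\,n/N.\qquad\square$$

The number $2^{k-1}-1$ also appears in arXiv:2612.08562, in the worst-case loss of value when a single private report must serve unknown decision makers. Proposition 2.1 shows that large samples do not remove it. We therefore allow an error that vanishes.

**Definition 2.2.** *The price $\operatorname{pr}(P)$ of a design is the infimum of all $V>0$ such that*
$$\sup_{\mathcal Q}\Delta(P,\lceil Vn\rceil;\mathcal Q)\to0\quad\text{as }n\to\infty,$$
*where $\mathcal Q$ ranges over all $\gamma$-private protocols for $n$ respondents.*

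## 3. Derivation of a Universal Simulator

We shall replace each response by an unbiased "pseudo-record", run the protocol formally on $n$ pseudo-records, and average over all choices of these $n$ from the $N$ available. This gives exactly unbiased transcript probabilities, some of which are negative. The main work is to show that the negative part is negligible.

In this section $C$ denotes a constant that may change from line to line. Unless stated otherwise, it depends only on an upper bound for $\gamma$.

The design $P_q$ reports a subset of size $q$. Each subset containing the true category is $\gamma$ times as likely as each subset not containing it. The minimax value of $q$ is one of the two integers adjacent to $k/(1+\gamma)$, and it is at least 1. We need nothing more about $q$. Thus $\rho=q/k$ satisfies
$$\frac1{2(1+\gamma)}\le\rho\le\frac23,\qquad\Big|\rho-\frac1{1+\gamma}\Big|\le\frac1k .$$
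Let $Z\in\{0,1\}^k$ indicate the reported subset. Its pseudo-record is

$$Y=u+c_1(Z-\rho\mathbf 1),\qquad c_1=\frac{k-1}{k}\cdot\frac{1+\theta\rho}{\theta\rho(1-\rho)}\le\frac C\theta. \tag{3.1}$$

We have $\mathbf 1'Y=1$. Since $E(Z_x\mid X=x)=\gamma\rho/(1+\theta\rho)$, symmetry gives $E(Y\mid X=x)=e_x$, so $EY=\pi$. The mean of the pseudo-records is the minimax estimator of Chai and Nayak (2019).

**Lemma 3.1.** *Let $\Pi$ be the orthogonal projection on $\{v:\mathbf 1'v=0\}$. For every $\pi$ and every $f\in\mathbb R^k$,*

$$E\exp\{f'(Y-\pi)\}\le\exp(C\|f\|^2/\theta^2). \tag{3.2}$$

*Also, in the order of nonnegative definite matrices,*

$$\operatorname{Cov}(Y)\le\frac{4\gamma+C/k}{\theta^2}\,\Pi+\frac C{\theta^2}\sum_x\pi_x(e_x-u)(e_x-u)'. \tag{3.3}$$

*Proof.* Let $Z^0$ indicate a uniformly chosen subset of size $\rho k$. Then $E\prod_{x\in I}Z^0_x\le\rho^{|I|}$ for every set $I$. For $f\ge0$, expand $\prod_x\{1+(e^{f_x}-1)Z_x^0\}$ and use Hoeffding's lemma to get $E\exp\{f'(Z^0-\rho\mathbf 1)\}\le e^{\|f\|^2/8}$. Passing to the complementary subset gives the same bound for $f\le0$. By the Cauchy–Schwarz inequality, for all $f$ and any subset size,

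$$E\exp\{f'(Z^0-\rho\mathbf 1)\}\le e^{\|f\|^2/4}. \tag{3.4}$$

The law of $Z$ has density at most $\gamma$ relative to that of $Z^0$. So $f'(Y-u)$ has sub-Gaussian norm at most $C\|f\|/\theta$, and centering gives (3.2) (Vershynin, 2018, Proposition 2.5.2 and Lemma 2.6.8).

Next, let $M_x=E\{(Y-u)(Y-u)'\mid X=x\}$, so that $\operatorname{Cov}(Y)\le\sum_x\pi_xM_x$. The matrix $M_x$ annihilates $\mathbf 1$ and is invariant under permutations fixing $x$. Hence it acts as a scalar $a$ on the $(k-2)$-dimensional space $\{v:v_x=0,\ \mathbf 1'v=0\}$. Its remaining eigenvector is $e_x-u$, with eigenvalue at most $2c_1^2$. Its trace is
$$\|Y-u\|^2=\frac{(k-1)^2}{k\theta^2}\cdot\frac{(1+\theta\rho)^2}{\rho(1-\rho)}\le\frac{4\gamma k+C}{\theta^2},$$
because the second fraction equals $4\gamma$ at $\rho=1/(1+\gamma)$. Thus $a\le(4\gamma+C/k)/\theta^2$ for $k\ge3$, and we may take $a=0$ for $k=2$. This proves (3.3). $\square$

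Now fix a $\gamma$-private protocol and delete its unreachable nodes. For a node $z$, let $\ell_i^z(x)$ be the product of the probabilities of respondent $i$'s answers on the path to $z$, when that respondent's true value is $x$. For vectors $y_1,\dots,y_n$, define
$$p(z\mid y_1,\dots,y_n)=\prod_{i=1}^n(\ell_i^z)'y_i .$$
With true values $x_1,\dots,x_n$, the probability of reaching $z$ is $p(z\mid e_{x_1},\dots,e_{x_n})$. Under random sampling it is $p_\pi(z)=p(z\mid\pi,\dots,\pi)$. Summing the privacy inequality over the leaves below $z$ shows that each $\ell_i^z$ has parity at most $\gamma$.

Only one respondent speaks at a node. Hence, for arbitrary $y_i$, the value of $p$ at an internal node is the sum of its values at the children. Consequently,

$$\sum_{\text{leaves }z}p(z\mid y_1,\dots,y_n)=\prod_i\mathbf 1'y_i. \tag{3.5}$$

**Definition 3.1.** *Given pseudo-records $Y_1,\dots,Y_N$, let*
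$$K(z)=\frac1{(N)_n}\sum_{j_1,\dots,j_n\text{ distinct}}p(z\mid Y_{j_1},\dots,Y_{j_n}).$$
*The virtual panel starts at the root. From each internal node it moves to a child $z$ with probability proportional to $K(z)^+$.*

The function $K$ equals 1 at the root and is additive over children. So the panel visits only nodes with $K>0$, and each move is well defined. Also, $EK(z)=p_\pi(z)$. A move depends only on the data, the earlier questions and answers, and the current question.

**Lemma 3.2.** *Let $\mathcal S$ be a set of nodes that meets each path from the root to a leaf exactly once. At $\pi$, the total variation distance between the virtual and true transcripts is at most*
$$\sum_{z\in\mathcal S}E\,K(z)^-+\sum_{z\in\mathcal S,\ z\text{ not a leaf}}p_\pi(z).$$

*Proof.* Let $\tilde K(z)$ be the probability, given the data, that the panel visits $z$. At a visited internal node $z$, the values of $K^+$ at the children sum to at least $K(z)$. By induction, $\tilde K\le K^+$ everywhere. So $\tilde p=E\tilde K$ satisfies $\tilde p\le p_\pi+EK^-$.

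Both $\tilde p$ and $p_\pi$ sum to 1 over $\mathcal S$. Therefore
$$\sum_{\mathcal S}(p_\pi-\tilde p)^+=\sum_{\mathcal S}(\tilde p-p_\pi)^+\le\sum_{\mathcal S}EK^- .$$
The required distance is the sum of $(p_\pi-\tilde p)^+$ over all leaves. The leaves outside $\mathcal S$ contribute at most their $p_\pi$-probability, which is the second term of the bound. $\square$

The set $\mathcal S$ enters only the analysis, so it may depend on $\pi$. To choose it, put
$$r_i^z=\frac{\ell_i^z}{(\ell_i^z)'\pi},\qquad S^z=\sum_{i=1}^n(r_i^z-\mathbf 1).$$
Each $r_i^z$ has parity at most $\gamma$ and satisfies $\pi'r_i^z=1$. So its entries differ from 1, and from each other, by at most $\theta$.

**Lemma 3.3.** *Under $p_\pi$, the probability that $\|S^z\|^2>T\theta^2nk$ at some node of the path is at most $\sqrt2\,e^{-T/16}$.*

*Proof.* Fix $x$. Taking $y_i=(1-\lambda)\pi+\lambda e_x$ in (3.5), we get, at the final node,
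$$E\prod_i\{1+\lambda(r_i^z(x)-1)\}=1.$$
If $|\lambda|\theta\le1/2$, the inequality $1+y\ge e^{y-y^2}$ for $|y|\le 1/2$ gives $Ee^{\lambda S^z(x)}\le e^{n\theta^2\lambda^2}$. For other $\lambda$, we have $\lambda S^z(x)\le|\lambda|n\theta\le2n\theta^2\lambda^2$. So $Ee^{\lambda S^z(x)}\le e^{2n\theta^2\lambda^2}$ for all $\lambda$.

Averaging over a centered normal $\lambda$ with variance $1/(8n\theta^2)$ yields $E\exp\{S^z(x)^2/(16n\theta^2)\}\le\sqrt2$. By convexity,
$$E\exp\{\|S^z\|^2/(16\theta^2nk)\}\le\sqrt2.$$
Finally, $p_\pi(z)r_i^z(x)=p(z\mid\pi,\dots,e_x,\dots,\pi)$ is additive over children. Hence $S^z$ is a martingale along the path, and Doob's maximal inequality completes the proof. $\square$

The next lemma is the source of the constant $\kappa$.

**Lemma 3.4.** *Fix a node $z$, and let $\Gamma$ be the covariance matrix of $\big((r_1^z)'Y,\dots,(r_n^z)'Y\big)$. Then*
$$\|\Gamma\|\le(\kappa k+C_1)n+C\sqrt k\,\|S^z\|/\theta,$$
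*where $C_1>0$ depends only on an upper bound for $\gamma$.*

*Proof.* Let $B=\theta-J/\theta$, which lies in $[0,\theta]$. We claim that if $(1,x,y)$ has parity at most $\gamma$, then

$$(x-y)^2\le J+B(x+y-2). \tag{3.6}$$

Such points $(x,y)$ form a hexagon. By convexity and symmetry, it suffices to check four vertices. At $(1,\gamma)$ there is equality, and at $(\gamma,\gamma)$ the claim is trivial. At $(1,1/\gamma)$ it reduces to $J\ge\theta^2/\gamma$. At $(1/\gamma,1/\gamma)$ it reduces to $J\ge2\theta^2/(\gamma+2)$. So (3.6) follows from (1.1).

We drop the superscript $z$. Let $v$ be a unit vector with $\mathbf 1'v=0$. Write $v=m(\alpha-\beta)$, where $\alpha$ and $\beta$ are probability vectors with disjoint supports. Then $m=\|v\|_1/2\le\sqrt k/2$ and $\|m(\alpha+\beta)\|=1$. Apply (3.6) with $x=r_i'\alpha$ and $y=r_i'\beta$, and sum over $i$:
$$\sum_i(r_i'v)^2\le m^2\{nJ+B(\alpha+\beta)'S\}\le\tfrac14knJ+\tfrac12\theta\sqrt k\,\|S\|.$$
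If $R$ has rows $r_i'$, the right side therefore bounds $\|R\Pi R'\|$. Also, $\|R(e_x-u)\|^2\le n\theta^2$ for each $x$. Since $\Gamma=R\operatorname{Cov}(Y)R'$ and $J\le\theta^2$, the result follows from (3.3). $\square$

We now come to the main step. It shows that a certain U-statistic of degree $n$ is nearly nonnegative, although its individual factors may be large and of either sign.

**Lemma 3.5.** *Let $0<\delta<1$, $b\ge1$, $T\ge1$ and $N\ge2n$. Let $\xi_j=(\xi_{1j},\dots,\xi_{nj})'$, $j=1,\dots,N$, be i.i.d. centered vectors with covariance matrix $\Gamma$. Suppose that, for all $i$ and all real $\lambda$,*

$$\|\Gamma\|\le(1-\delta)(N-n),\qquad Ee^{\lambda\xi_{i1}}\le e^{b\lambda^2N/n},\qquad Ee^{\lambda\mathbf 1'\xi_1}\le e^{T\lambda^2N}. \tag{3.7}$$

*Let*
$$U=\frac1{(N)_n}\sum_{j_1,\dots,j_n\text{ distinct}}\ \prod_{i=1}^n(1+\xi_{ij_i}).$$
*Then $EU^-\le e^{CT}n^{-1/2}$, where $C$ depends only on $\delta$ and $b$.*

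*Proof.* Constants in this proof depend only on $\delta$ and $b$. For a complex vector $x$ of any length, define
$$F(x)=\prod_i(1+x_i),\qquad\Psi(x)=e^{\sum x_i-\frac12\sum x_i^2},\qquad M(x)=e^{\sum\operatorname{Re}x_i+\frac12\sum|x_i|^2}.$$
Then

$$|F|\le M,\qquad|\Psi|\le M,\qquad|F-\Psi|\le16\,M\sum_i|x_i|^3. \tag{3.8}$$

The first bound follows from $|1+x_i|^2=1+2\operatorname{Re}x_i+|x_i|^2$, and the second is immediate. They imply the third if $\sum|x_i|^3\ge1/8$. Otherwise all $|x_i|<1/2$, and the series for $\log(1+x_i)$ gives $|F/\Psi-1|\le\sum|x_i|^3$.

Let $G=\Gamma/N$. By (3.7), $G_{ii}\le2b/n$, $\operatorname{tr}G\le2b$ and $\mathbf 1'G\mathbf 1\le2T$. Let $\zeta$ be a complex normal vector whose real and imaginary parts are independent $N(0,G/2)$. Put $\tau^2=(1+\delta)N/(N-n)$, so that $\tau\le2$ and $\tau^2\|G\|\le1-\delta^2$. For $0\le\mu\le2$ and $0\le s\le\tau^2$, a Gaussian integral gives

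$$Ee^{2\mu\operatorname{Re}\mathbf 1'\zeta+s\|\zeta\|^2}=\frac{\exp\{\mu^2\mathbf 1'G(I-sG)^{-1}\mathbf 1\}}{\det(I-sG)}\le e^{CT}. \tag{3.9}$$

*Step 1: a contraction.* Let $f$ be a homogeneous polynomial of degree $d$ on $\mathbb C^n$. Let $\tilde f$ be the symmetric $d$-linear form with $\tilde f(x,\dots,x)=f(x)$. Define
$$\Lambda f=N^{-d}\sum_{j_1,\dots,j_d\text{ distinct}}\tilde f(\xi_{j_1},\dots,\xi_{j_d}),\qquad\omega_d=\frac{(N)_d}{N^d}.$$
Terms with different index sets are orthogonal, so
$$E|\Lambda f|^2=\omega_d\,d!\,N^{-d}E|\tilde f(\xi_1,\dots,\xi_d)|^2.$$
By Wick's formula for complex normal vectors, this is

$$E|\Lambda f|^2=\omega_d\,E|f(\zeta)|^2. \tag{3.10}$$

For an entire function with homogeneous expansion $f=\sum_df_d$, let $\Lambda f=\sum_{d\le N}\Lambda f_d$. The variables $\Lambda f_d$ are orthogonal. Also, $E|f(\zeta)|^2=\sum_dE|f_d(\zeta)|^2$, because multiplying $\zeta$ by a scalar of modulus one preserves its law. Hence $E|\Lambda f|^2\le E|f(\zeta)|^2$.

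*Step 2: replacing $U$ by $\Lambda\Psi$.* Expanding the product in $U$ gives $U=\sum_{d\le n}\omega_d^{-1}\Lambda F_d$. For $d\le n$, we have $1-\omega_d\le d^2/N$ and $\omega_d\ge(1-n/N)^d$. Since $d^4\le C(1+\delta)^d$, relations (3.8)–(3.10) yield
$$E(U-\Lambda F)^2=\sum_{d\le n}\frac{(1-\omega_d)^2}{\omega_d}E|F_d(\zeta)|^2\le\frac C{N^2}E|F(\tau\zeta)|^2\le\frac{e^{CT}}{N^2}.$$
Next, by Step 1 and (3.8),
$$E(\Lambda F-\Lambda\Psi)^2\le256\,E\Big\{M(\zeta)^2\Big(\sum_i|\zeta_i|^3\Big)^2\Big\}.$$
By (3.9), $EM(\zeta)^{2(1+\delta)}\le e^{CT}$. By Minkowski's inequality and $G_{ii}\le2b/n$, each fixed $L^p$ norm of $\sum_i|\zeta_i|^3$ is $O(n^{-1/2})$. Hölder's inequality now gives

$$E|U-\Lambda\Psi|\le e^{CT}n^{-1/2}. \tag{3.11}$$

We also note that $\Lambda\Psi$ is real and $E(\Lambda\Psi)^2\le EM(\zeta)^2\le e^{CT}$.

*Step 3: $\Lambda\Psi$ is nearly nonnegative.* Let $w\sim N(0,I_n)$ be independent of the $\xi_j$, and write $\mathrm i=\sqrt{-1}$. Then $\Psi(x)=E_w\exp\{(\mathbf 1+\mathrm iw)'x\}$. By its definition, $\Lambda$ maps $e^{a'x}$ to $\prod_j(1+a'\xi_j/N)$. Taking $E_w$ degree by degree, we obtain
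$$\Lambda\Psi=E_wF(y),\qquad y_j=\beta_j+\mathrm i\,\frac{w'\xi_j}N,\qquad\beta_j=\frac{\mathbf 1'\xi_j}N\quad(j=1,\dots,N).$$

Let $\hat G=N^{-2}\sum_j\xi_j\xi_j'$. Let $\mathcal A$ be the event that
$$\|\hat G\|\le1-\delta/2,\qquad\operatorname{tr}\hat G\le3b,\qquad\sum_j\beta_j^2\le3T.$$
By (3.7), $E\|\xi_1\|^4\le CN^2$ and $E\beta_1^4\le CT^2/N^2$. So the mean squared Frobenius norm of $\hat G-G$ and the variance of $\operatorname{tr}\hat G$ are at most $C/N$. Likewise, $\sum\beta_j^2$ has mean at most $2T$ and variance at most $CT^2/N$. Chebyshev's inequality gives $\Pr(\mathcal A^c)\le C/N$. Hence, by the Cauchy–Schwarz inequality,

$$E\{|\Lambda\Psi|;\mathcal A^c\}\le e^{CT}N^{-1/2}. \tag{3.12}$$

Put $g=N^{-1}\sum_j(1-\beta_j)\xi_j$. Then
$$\Psi(y)=\exp\Big\{\sum\beta_j-\tfrac12\sum\beta_j^2+\mathrm iw'g+\tfrac12w'\hat Gw\Big\}.$$
On $\mathcal A$, the matrix $I-\hat G$ is positive definite, and so
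$$E_w\Psi(y)=\frac{\exp\{\sum\beta_j-\frac12\sum\beta_j^2-\frac12g'(I-\hat G)^{-1}g\}}{\det(I-\hat G)^{1/2}}>0 .$$
Thus, on $\mathcal A$, (3.8) gives $(\Lambda\Psi)^-\le16E_w\{M(y)\sum_j|y_j|^3\}$, where
$$M(y)=\exp\Big\{\sum\beta_j+\tfrac12\sum\beta_j^2+\tfrac12w'\hat Gw\Big\}.$$
Apply Hölder's inequality in $w$, with exponent $1+\delta/2$ for $M(y)$. On $\mathcal A$ we get
$$(\Lambda\Psi)^-\le e^{CT}\,e^{\sum\beta_j}\sum_j\big(|\beta_j|^3+\|\xi_j\|^3/N^3\big).$$
By (3.7), $Ee^{2\sum\beta_j}\le e^{4T}$, and the last sum has $L^2$ norm at most $CT^{3/2}N^{-1/2}$. Therefore $E\{(\Lambda\Psi)^-;\mathcal A\}\le e^{CT}N^{-1/2}$. Combining this with (3.11) and (3.12) proves the lemma. $\square$

**Theorem 3.1.** *Let $1<\gamma\le\gamma_0$ and $0<\delta<1$. There are positive constants $C_0$, depending only on $\gamma_0$, and $C,c$, depending only on $\gamma_0$ and $\delta$, with the following property. If $k\ge2$, $n\ge1$ and*
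$$N\ge(1+\delta)(\kappa k+C_0)\,n,$$
*then, for every $\gamma$-private protocol $\mathcal Q$ for $n$ respondents, the virtual panel has error at most $Cn^{-c}$. In particular,*
$$\Delta(P_q,N;\mathcal Q)\le Cn^{-c}\qquad\text{and}\qquad\operatorname{pr}(P_q)\le\kappa k+C_0 .$$

*Proof.* Take $C_0=C_1+1$. Then $N\ge kn\ge2n$ and $N-n\ge(1+\delta)(\kappa k+C_1)n$. We may assume that $n$ exceeds a constant depending on $\gamma_0$ and $\delta$.

Fix $\pi$ and $1\le T\le\log n$. On each path select the first node with $\|S^z\|^2>T\theta^2nk$, or the leaf if there is none. Let $\mathcal S$ be the set of selected nodes. At the root $S^z=0$, and each answer changes only one $r_i^z$. So every $z\in\mathcal S$ satisfies

$$\|S^z\|\le\theta\sqrt{Tnk}+2\theta\sqrt k\le3\theta\sqrt{Tnk}. \tag{3.13}$$

For $z\in\mathcal S$, put
$$\xi_{ij}=(r_i^z)'Y_j-1=(r_i^z-\mathbf 1)'(Y_j-\pi).$$
Then $K(z)=p_\pi(z)U$, with $U$ as in Lemma 3.5. We check (3.7). By Lemma 3.4 and (3.13), for large $n$,
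$$\|\Gamma\|\le(\kappa k+C_1)n+Ck\sqrt{Tn}\le(1+\delta/2)(\kappa k+C_1)n\le(1-\delta/4)(N-n).$$
Since $\|r_i^z-\mathbf 1\|^2\le\theta^2k\le\theta^2N/n$, inequality (3.2) gives the second condition with $b=C$. Since $\mathbf 1'\xi_1=(S^z)'(Y_1-\pi)$, inequalities (3.2) and (3.13) give the third with $CT$ in place of $T$.

Thus $EK(z)^-\le p_\pi(z)e^{C_2T}n^{-1/2}$, for some $C_2\ge1$ depending only on $\gamma_0$ and $\delta$. By Lemmas 3.2 and 3.3, the total variation distance at $\pi$ is at most
$$e^{C_2T}n^{-1/2}+\sqrt2\,e^{-T/16}.$$
Choose $T=(\log n)/(4C_2)$. The resulting bound does not depend on $\pi$. $\square$

We should explain how this result differs from earlier simulations. Kairouz et al. (2015) treat binary data. Joseph et al. (2019) convert fully interactive protocols into sequentially interactive ones. Their cost grows with the total of the privacy parameters of the questions put to one respondent, whereas Theorem 3.1 removes interaction altogether and does not involve that total. Acharya et al. (2020b) simulate raw observations from short messages, which is an analogous reduction under communication constraints. Mu et al. (2021) and Farooq et al. (2024) compare two fixed experiments in large samples, with finitely many parameter values.

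Our proof borrows two devices. The correspondence between symmetric statistics and Gaussian polynomials through the products $\prod_j(1+a'\xi_j/N)$ goes back to Dynkin and Mandelbaum (1983). Complex normal vectors were used to bound sums of permanents in a statistical problem by Han and Niles-Weed (2024).

## 4. Optimality of the Subset Design and the Value of Interaction

In this section $\gamma$ is fixed, and limits are taken as both $k$ and $n$ tend to infinity.

### 4.1. A Lower Bound for Non-interactive Surveys

For a row $\ell$ of a design $P$, let $\bar\ell$ and $\operatorname{var}(\ell)$ be the mean and variance of its entries, each having weight $1/k$. Note that $\sum_\ell\bar\ell=1$. Define
$$\chi(P)=\sum_\ell\operatorname{var}(\ell)/\bar\ell .$$
If $\ell$ has least entry $a$ and parity at most $\gamma$, then $\operatorname{var}(\ell)\le(\gamma a-\bar\ell)(\bar\ell-a)\le\bar\ell^{\,2}\theta^2/(4\gamma)$. So every $\gamma$-private design satisfies

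$$\chi(P)\le\theta^2/(4\gamma). \tag{4.1}$$

This is a form of the trace bound in Lemma 3.1 of Chai and Nayak (2019). We combine it with a random perturbation of $\pi$, in the manner of Acharya et al. (2020a).

Partition the categories into $E_0,E_1,E_2$, with $|E_1|=|E_2|=m=\lfloor(k-\sqrt k)/2\rfloor$. Let $h=n^{-1/2}$, and let $\eta\to0$ with $h/\eta\to0$. Define

$$\pi^0=(1-3\eta)u_{E_0}+\eta u_{E_1}+2\eta u_{E_2},\qquad\pi^1=\pi^0+hv,\qquad v=u_{E_1}-u_{E_2}. \tag{4.2}$$

The *error* of a test of $\pi^0$ against $\pi^1$ will mean the average of its two error probabilities. Let
$$I(P)=\sum_\ell\frac{(\ell'v)^2}{\ell'\pi^0}.$$

Suppose that respondents use $\gamma$-private designs $P^{(1)},P^{(2)},\dots$ independently, and put $\sigma^2=h^2\sum_jI(P^{(j)})$. The likelihood ratio is $\prod_j(1+\varepsilon_j)$. Under $\pi^0$, the $\varepsilon_j$ are independent and centered, $|\varepsilon_j|\le\theta h$, and their variances sum to $\sigma^2$. If $\sigma$ converges to a finite limit $\sigma_0$, Lindeberg's theorem and the law of large numbers show that the log likelihood ratio tends in law to $N(-\sigma_0^2/2,\sigma_0^2)$. Hence the smallest error is

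$$\Phi(-\sigma/2)+o(1), \tag{4.3}$$

where $\Phi$ is the standard normal distribution function. If $\sigma\to\infty$, then (4.3) is trivially a lower bound. By passing to subsequences, it is a lower bound uniformly over designs and partitions.

A survey planner who knows the partition can use the following design $Q$. If $\gamma\le2$, let $Q=W_{E_1}$. If $\gamma>2$, ask which of the three cells contains $X$, and report the true cell with probability $\gamma/(\gamma+2)$ and each other cell with probability $1/(\gamma+2)$. As $\eta\to0$, $I(Q)$ tends to $\theta^2/\gamma$ in the first case and to $2\theta^2/(\gamma+2)$ in the second. In both cases the limit is $J$. So $n$ responses from $Q$ attain error

$$\Phi(-\sqrt J/2)+o(1). \tag{4.4}$$

A *non-interactive survey* assigns a $\gamma$-private design to each of $N$ respondents before any response is seen. The designs may differ, and they may be chosen using public randomness.

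**Lemma 4.1.** *Fix $a>0$ and $\chi_0>0$. Consider a non-interactive survey with $N\le akn$, all of whose designs satisfy $\chi\le\chi_0+o(1)$ uniformly. Choose the partition uniformly at random, independently of the designs. Then every test, even one that is told the partition, has expected error at least $\Phi(-\sqrt{a\chi_0})-o(1)$.*

*Proof.* Fix a row $\ell$. The formulas for simple random sampling give
$$E(\ell'v)^2=\frac{2k\operatorname{var}(\ell)}{m(k-1)},\qquad E(\ell'\pi^0-\bar\ell)^2\le\frac{C\bar\ell^{\,2}}{\sqrt k}.$$
Applying (3.4) to $E_1$ and $E_2$ gives $E(\ell'v)^4\le C\bar\ell^{\,4}/k^2$. Also, $\ell'\pi^0\ge\bar\ell/\gamma$. By the Cauchy–Schwarz inequality, uniformly in $\ell$,
$$E\frac{(\ell'v)^2}{\ell'\pi^0}\le\frac{E(\ell'v)^2}{\bar\ell}+\frac{\gamma E\{(\ell'v)^2|\ell'\pi^0-\bar\ell|\}}{\bar\ell^{\,2}}\le\frac4k\Big\{\frac{\operatorname{var}(\ell)}{\bar\ell}+o(1)\bar\ell\Big\}.$$
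Summing over rows and respondents, we get $E\sigma^2\le4a\chi_0+o(1)$. Now condition on the partition and the public randomness, and use (4.3). The function $s\mapsto\Phi(-\sqrt s/2)$ is convex and decreasing, so Jensen's inequality completes the proof. $\square$

**Theorem 4.1.** *Fix $\gamma>1$ and let $k\to\infty$. Every sequence of $\gamma$-private designs $P$ with $\limsup\chi(P)\le\chi_0$, where $\chi_0>0$, satisfies*
$$\liminf\operatorname{pr}(P)/k\ge J/(4\chi_0).$$
*Consequently, with the infimum taken over all $\gamma$-private designs,*
$$\lim_{k\to\infty}\frac{\inf_P\operatorname{pr}(P)}k=\lim_{k\to\infty}\frac{\operatorname{pr}(P_q)}k=\max\Big\{1,\frac{2\gamma}{\gamma+2}\Big\}.$$

*Proof.* Suppose that $\operatorname{pr}(P)<ak$ along a subsequence, where $a<J/(4\chi_0)$. We can then choose $n=n(k)\to\infty$ such that at most $akn$ responses from $P$ simulate every protocol for $n$ respondents with error $o(1)$. Given the partition, simulate $n$ responses from $Q$ and apply the test in (4.4). Since $\sqrt{a\chi_0}<\sqrt J/2$, this contradicts Lemma 4.1.

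By (4.1), we may always take $\chi_0=\theta^2/(4\gamma)$, which gives the lower bound $\kappa$. Theorem 3.1 gives the matching upper bound. $\square$

**Remark 4.1.** The $t$-subset design has $\chi=\theta^2\rho(1-\rho)/(1+\theta\rho)^2$, where $\rho=t/k$. Chai and Nayak (2019, Section 4.2) showed that the basic RAPPOR design of Erlingsson et al. (2014) is a mixture of these designs. It flips each of $k$ bits with probability $1/(1+\sqrt\gamma)$, so $t/k$ converges in probability to that value. Thus its $\chi$ tends to $(\sqrt\gamma-1)^2/\sqrt\gamma$. By Theorem 4.1, its price asymptotically exceeds that of $P_q$ by a factor of at least $(\sqrt\gamma+1)^2/(4\sqrt\gamma)>1$.

### 4.2. The Largest Gain from Interaction

Interaction is known to help in particular problems; see Kasiviswanathan et al. (2011), Daniely and Feldman (2019) and Berrett and Butucea (2020). Theorem 3.1 limits the gain in every problem with bounded loss, up to a vanishing change in risk. We now show that the limit is reached, even when the non-interactive survey is designed for the problem at hand.

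Let $H_0$ and $H_1$ be the sets of all distributions $\pi^0$ and $\pi^1$, respectively, in (4.2), as the partition varies. The *maximum error* of a test of $H_0$ against $H_1$ is its largest error over partitions.

**Theorem 4.2.** *Fix $\gamma>1$ and $0<\delta<1$. Let $k\to\infty$ and $n/(k^2\log k)\to\infty$. Choose $\eta\to0$ so slowly that $\eta^3n/(k^2\log k)\to\infty$. Then a $\gamma$-private two-round protocol for $n$ respondents tests $H_0$ against $H_1$ with maximum error at most $\Phi(-\sqrt J/2)+o(1)$. Every test based on a non-interactive survey with $N\le(1-\delta)\kappa kn$ has maximum error at least*
$$\Phi\big(-\sqrt{(1-\delta)J}/2\big)-o(1).$$

*Proof.* The lower bound is Lemma 4.1, with $a=(1-\delta)\kappa$ and $\chi_0=\theta^2/(4\gamma)$.

For the protocol, apply $P_q$ to the first $\lceil\eta n\rceil$ respondents. By (3.2), the mean of their pseudo-records is within $\eta/(4k)$ of $\pi$ in every coordinate, except with probability at most $2k\exp(-c\eta^3n/k^2)=o(1)$. Under either hypothesis, the category probabilities increase from $E_1$ to $E_2$ to $E_0$, with gaps that are eventually at least $\eta/k$. So sorting the estimates recovers the partition with probability tending to 1.

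Apply the corresponding design $Q$ to the remaining $(1-o(1))n$ respondents, and use the likelihood ratio test. Its error is given by (4.4). Each respondent answers once, so the protocol is $\gamma$-private. $\square$

Finally, an all-purpose survey cannot avoid a cost of order $k$ by being interactive itself.

**Proposition 4.1.** *Fix $\gamma>1$ and let $k,n\to\infty$. The transcript of a $\gamma$-private protocol for $N=o(kn)$ respondents cannot simulate $n$ responses from $W_E$ with error tending to zero uniformly in $E$.*

*Proof.* Let $E_1,E_2,v$ and $h$ be as in Lemma 4.1, and now compare $u$ with $u+hv$. The transcript has likelihood ratio $L=\prod_{i\le N}(1+x_i)$, where $x_i=hv'r_i^z$ and $r_i^z$ is computed at $\pi=u$. Under $u$, the transcript is independent of the random partition. Hence
$$s^2=E\sum_ix_i^2\le CN/(kn)\to0.$$
By (3.5), $Ex_ix_j=0$ for $i\ne j$. For large $n$, we have $L\ge\exp(\sum x_i-\sum x_i^2)$. So the total variation distance between the two transcript distributions has mean $E(1-L)^+\le s+s^2\to0$, and it tends to zero for some choice of partition.

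For $W_{E_1}$, the information in direction $v$ at $u$ tends to $4\theta^2/(\gamma+1)^2>0$. As in (4.3), the distance between the two distributions of $n$ responses from $W_{E_1}$ stays away from zero. A simulator cannot increase total variation distance, so its error cannot tend to zero. $\square$

## 5. Discussion

The subset design $P_q$ was derived for one loss function and a restricted class of estimators. We have shown that, for fixed $\epsilon$ and many categories, it is also asymptotically the least expensive design that can stand in for every locally private survey. Its price is about $k$ when $\epsilon\le\log2$, and it rises toward $2k$ as privacy is relaxed. The change at $\log2$ occurs because the hardest survey to imitate switches from a question with two answers to one with three. Allowing a vanishing error is essential, since exact sufficiency costs a factor of at least $2^{k-1}-1$.

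Several questions remain. We have determined the best price only to first order in $k$, so other designs may be better when $k$ is small or comparable to $\gamma$. We have not optimized the exponent $c$ in Theorem 3.1. The weights $K(z)$ are normalized permanents, and we make no claim that they can be computed efficiently. Finally, our guarantee concerns each user's transcript separately. Virtual panels built from the same responses are dependent, and their results should not be pooled as if they came from independent surveys.

## References

[1] Acharya, J., Canonne, C.L. and Tyagi, H. (2020a). Inference under information constraints I: Lower bounds from chi-square contraction. *IEEE Transactions on Information Theory*, **66**, 7835-7855.

[2] Acharya, J., Canonne, C.L. and Tyagi, H. (2020b). Inference under information constraints II: Communication constraints and shared randomness. *IEEE Transactions on Information Theory*, **66**, 7856-7877.

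[3] Berrett, T. and Butucea, C. (2020). Locally private non-asymptotic testing of discrete distributions is faster using interactive mechanisms. *Advances in Neural Information Processing Systems*, **33**.

[4] Blackwell, D. (1953). Equivalent comparisons of experiments. *Annals of Mathematical Statistics*, **24**, 265-272.

[5] Chai, J. and Nayak, T.K. (2018). A criterion for privacy protection in data collection and its attainment via randomized response procedures. *Electronic Journal of Statistics*, **12**, 4264-4287.

[6] Chai, J. and Nayak, T.K. (2019). Minimax randomized response methods for providing local differential privacy. Research Report Series (Statistics #2019-04), U.S. Census Bureau.

[7] Daniely, A. and Feldman, V. (2019). Locally private learning without interaction requires separation. *Advances in Neural Information Processing Systems*, **32**.

[8] Dynkin, E.B. and Mandelbaum, A. (1983). Symmetric statistics, Poisson point processes, and multiple Wiener integrals. *Annals of Statistics*, **11**, 739-745.

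[9] Erlingsson, Ú., Pihur, V. and Korolova, A. (2014). RAPPOR: Randomized aggregatable privacy-preserving ordinal response. *Proceedings of the ACM Conference on Computer and Communications Security*, 1054-1067.

[10] Farooq, M.U., Fritz, T., Haapasalo, E. and Tomamichel, M. (2024). Matrix majorization in large samples. *IEEE Transactions on Information Theory*, **70**. arXiv:2301.07353.

[11] Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.

[12] Joseph, M., Mao, J., Neel, S. and Roth, A. (2019). The role of interactivity in local differential privacy. *Proceedings of the 60th IEEE Symposium on Foundations of Computer Science*.

[13] Kairouz, P., Oh, S. and Viswanath, P. (2015). Secure multi-party differential privacy. *Advances in Neural Information Processing Systems*, **28**.

[14] Kasiviswanathan, S.P., Lee, H.K., Nissim, K., Raskhodnikova, S. and Smith, A. (2011). What can we learn privately? *SIAM Journal on Computing*, **40**, 793-826.

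[15] Le Cam, L. (1964). Sufficiency and approximate sufficiency. *Annals of Mathematical Statistics*, **35**, 1419-1455.

[16] Mu, X., Pomatto, L., Strack, P. and Tamuz, O. (2021). From Blackwell dominance in large samples to Rényi divergences and back again. *Econometrica*, **89**, 475-506.

[17] Pan, M. (2026). Strict optimality of frequency and distribution estimation under local differential privacy. arXiv:2603.11523.

[18] Park, H.-Y., Nam, S.-H. and Lee, S.-H. (2023). Exactly optimal and communication-efficient private estimation via block designs. arXiv:2305.01261.

[19] *Releasing one private state to decision-makers with unknown utilities* (2026). arXiv:2612.08562.

[20] Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

[21] Wang, S., Huang, L., Wang, P., Nie, Y., Xu, H., Yang, W., Li, X.-Y. and Qiao, C. (2016). Mutual information optimally local private discrete distribution estimation. arXiv:1607.08025.

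[22] Warner, S.L. (1965). Randomized response: A survey technique for eliminating evasive answer bias. *Journal of the American Statistical Association*, **60**, 63-69.

[23] Ye, M. and Barg, A. (2018). Optimal schemes for discrete distribution estimation under locally differential privacy. *IEEE Transactions on Information Theory*, **64**, 5662-5676.

[24] Ye, M. and Barg, A. (2019). Optimal locally private estimation under $\ell_p$ loss for $1\le p\le2$. *Electronic Journal of Statistics*, **13**. arXiv:1810.07283.
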